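# Weak convergence of a Mann type iteration for accretive operators in nonreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Song proved that the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$ converges weakly to a zero of an accretive operator in every reflexive Banach space with Opial's condition. They assume that a zero exists, a range condition on a closed convex set, and one of two conditions on the parameters. We show that every Banach space with separable dual, in particular $c_0$, has an equivalent Opial norm in which this conclusion holds under the same assumptions on the operator and the parameters. No space containing $\ell_1$ has such a norm: there, whenever $\limsup\alpha_n<1$ and $\sum r_n/r_{n+1}<\infty$, some $m$-accretive operator with a zero generates iterates with no weakly convergent subsequence. Hence a separable Banach lattice has such a norm if and only if it does not contain $\ell_1$.

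*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B03.

*Key words and phrases.* Accretive operator, resolvent, Mann type iteration, Opial's condition, nonreflexive space, renorming.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $K\subset E$ be nonempty, closed and convex. A mapping $T:K\to K$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in K$. Its fixed points are commonly approximated by the scheme of Mann [14],

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad n\ge0.\tag{1.1}$$

An operator $A:D(A)\subset E\to2^E$ is *accretive* if $\|x-y\|\le\|x-y+r(u-v)\|$ whenever $u\in Ax$, $v\in Ay$ and $r>0$. It is *$m$-accretive* if, in addition, $R(I+rA)=E$ for all $r>0$. Suppose that $A$ is accretive and

$$A^{-1}0\neq\emptyset,\qquad \overline{D(A)}\subset K\subset\bigcap_{r>0}R(I+rA).\tag{1.2}$$

Then each resolvent $J_r=(I+rA)^{-1}$ is a nonexpansive self-mapping of $K$ whose fixed point set is $A^{-1}0$. For $x_0\in K$, $\alpha_n\in(0,1)$ and $r_n>0$, define

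$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\qquad n\ge0.\tag{1.3}$$

Kamimura and Takahashi [12] and Domínguez Benavides, López Acedo and Xu [5] studied the weak convergence of (1.3) in uniformly convex spaces. Wang and Song [21] dispensed with uniform convexity under either of the conditions

- **(a)** $\alpha_n\to0$ and $r_n\to\infty$;
- **(b)** $0<\liminf\alpha_n\le\limsup\alpha_n<1$, $\liminf r_n>0$ and $r_n/r_{n+1}\to1$.

Let us say that $E$, with its given norm, has the *weak convergence property* if (1.3) converges weakly to a zero of $A$ for all accretive $A$ and closed convex $K$ satisfying (1.2), all $x_0\in K$, and all parameters satisfying (a) or (b). Theorem 3.2 of [21] states that every reflexive space with Opial's condition has this property. By van Dulst [7], every separable Banach space has an equivalent Opial norm. So every separable reflexive space can be renormed to have the property.

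Reflexivity cannot simply be deleted from that theorem. On $c_0$, the norm $\sup_i|\xi_i|+\sum_i2^{-i}|\xi_i-\xi_{i+1}|$ satisfies Opial's condition, and $S\xi=(\xi_1,\xi_1,\xi_2,\dots)$ is nonexpansive for it. The only zero of $A=I-S$ is $0$, but (1.3) never changes the first coordinate.

The classical weak convergence theorems of Opial [17], Edelstein and O'Brien [8] and Reich [18] also obtain cluster points from reflexivity or from a weakly compact domain. Some related properties are known not to imply reflexivity. Fonf, Lin and Wojtaszczyk [9] found a nonreflexive space on which all linear contractions are mean ergodic. P.-K. Lin [13] renormed $\ell_1$ to have the fixed point property, and this was recently done for $c_0$ in [23]. These results concern linear maps or the existence of fixed points. To our knowledge, no nonreflexive space with the weak convergence property was known.

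In this paper we ask how far the reflexivity in [21] can be relaxed. First, we prove that every Banach space with separable dual has an equivalent Opial norm with the weak convergence property (Theorem 3.3). On $c_0$ this norm can be arbitrarily close to the usual one. The reason is that, in the new norm, a nonexpansive self-mapping of a closed convex set that has a fixed point is either the identity or has only relatively weakly compact bounded approximate fixed point sequences. Second, we prove that no space containing $\ell_1$, Lin's space included, has the weak convergence property (Theorem 4.1). The example uses rapidly increasing $r_n$. Together these results settle the renorming question for separable Banach lattices. They leave open the separable spaces that do not contain $\ell_1$ and have nonseparable dual.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\overset{*}{\rightharpoonup}$ for weak* convergence in $E^{**}\supset E$. The pairing of $f\in E^*$ with $w\in E^{**}$ is written $f(w)$, and $t^+=\max\{t,0\}$. The fixed point set of $T$ is $F(T)$. A sequence with $\|x_n-Tx_n\|\to0$ is an *approximate fixed point sequence* (a.f.p.s.) of $T$. A space satisfies *Opial's condition* if $x_n\rightharpoonup0$ and $v\ne0$ imply $\limsup\|x_n\|<\limsup\|x_n+v\|$.

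We use the following known results.

**Lemma 2.1** (Wang–Song [21, Theorem 3.1]). *In any Banach space, let $A$ be accretive and satisfy (1.2), and let $\{x_n\}$ be given by (1.3). Then $\|x_n-p\|$ is nonincreasing for each $p\in A^{-1}0$. Under (a) or (b), $\|x_n-J_rx_n\|\to0$ for each $r>0$.*

**Lemma 2.2.** *Let $E^*$ be separable.*

(i) (Zippin [22]) *$E$ is isomorphic to a subspace of a Banach space with a shrinking basis.*

(ii) (Asplund [1]) *Every continuous convex function on $E$ is Fréchet differentiable at a dense set of points.*

**Lemma 2.3** (Brøndsted–Rockafellar [2]). *Let $\varphi$ be a continuous convex function on a Banach space $Y$. Let $y_0\in Y$, $y_0^*\in Y^*$ and $s>0$ satisfy $\varphi(y)\ge\varphi(y_0)+y_0^*(y-y_0)-s$ for all $y$. Then there are $y\in Y$ and $y^*\in\partial\varphi(y)$ with $\|y-y_0\|\le\sqrt s$ and $\|y^*-y_0^*\|\le\sqrt s$.*

**Lemma 2.4** (James [11]; see also [6]). *If $E$ contains an isomorphic copy of $\ell_1$ and $\{\eta_k\}_{k\ge0}\subset(0,1)$, there are vectors $e_0,e_1,\dots$ in the unit ball of $E$ such that*

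$$\Big\|\sum_{i\ge k}t_ie_i\Big\|\ge(1-\eta_k)\sum_{i\ge k}|t_i|\qquad\text{for all }k\ge0\text{ and }(t_i)\in\ell_1.$$

We now construct the norm. For the rest of this section, $E$ has a shrinking basis, and $P_\Delta$ is the basis projection onto an interval $\Delta$ of indices. We fix an equivalent norm $|\cdot|$ in which every $P_\Delta$ is a contraction; the supremum over $\Delta$ of the original norm of $P_\Delta x$ will do. The same symbols denote the norms of $E^*$ and $E^{**}$ and the extensions of the projections to $E^{**}$.

Put $P_j=P_{[1,j]}$ and $Q_j=I-P_j$. For $w\in E^{**}$ we have $P_jw\in E$, $P_jw\overset{*}{\rightharpoonup}w$ and $|P_jw|\to|w|$. The formula

$$\rho(w)=\lim_j|Q_jw|=\inf_j|Q_jw|$$

defines a seminorm on $E^{**}$ that vanishes exactly on $E$. Since $E^*$ is separable, bounded subsets of $E^{**}$ are weak* metrizable.

The first step is modelled on the norms of Schlumprecht [19] and Lin [13]. For $x\in E$, let

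$$q(x)=\sup\Big\{\frac1{N+1}\sum_{i=1}^N|P_{\Delta_i}x|:\ N\ge1,\ \Delta_1<\dots<\Delta_N\text{ finite intervals}\Big\}.$$

**Lemma 2.5.** *The function $q$ is a norm, and for all $x\in E$ and $j\ge1$:*

(i) *$\frac12|x|\le q(x)\le|x|$ and $q(Q_jx)\le q(x)$;*

(ii) *$q(x)\le\max\{|P_jx|,|Q_jx|\}$;*

(iii) *if $x_m\in E$ and $x_m\overset{*}{\rightharpoonup}w$, then $\liminf q(x_m)\ge\rho(w)$.*

*Proof.* Part (i) follows from the definition. In (ii), let $M$ be the maximum. At most one $\Delta_i$ contains both $j$ and $j+1$. It contributes at most $2M$ to the sum, and every other interval contributes at most $M$.

For (iii), let $\eta>0$. Since $\lim_n|P_nQ_jw|\ge\rho(w)$ for every $j$, there are finite intervals $\Delta_1<\Delta_2<\cdots$ with $|P_{\Delta_i}w|\ge\rho(w)-\eta$. Thus $\liminf q(x_m)\ge\frac N{N+1}(\rho(w)-\eta)$ for every $N$. ∎

Fix countable dense sets $H\subset E$ and $G\subset E^*$. Following Odell and Schlumprecht [16], put

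$$\sigma_c(x)=\frac{|q(x)c+x|+|q(x)c-x|}{4|c|+8},\qquad c\in H.$$

The function $(s,x)\mapsto|sc+x|+|sc-x|$ is sublinear and even in $s$, hence nondecreasing in $s\ge0$. So $\sigma_c$ is a seminorm, and $\sigma_c\le q/2$ by Lemma 2.5(i).

Let $(f_k,\sigma^k)_{k\ge1}$ enumerate $G\times(\{0\}\cup\{\sigma_c:c\in H\})$. Let $(g_k,h_k)_{k\ge1}$ run through $G\times G$, with each pair occurring infinitely often. Fix $\varepsilon_0\in(0,\frac14]$ and define recursively

$$L_k=1+\sum_{j\le k}|f_j|+\sum_{j<k}\frac{|g_j|+|h_j|}{\theta_j},\qquad\theta_k=\frac1{kL_k},\qquad\varepsilon_k=\frac{2^{-k}\varepsilon_{k-1}}{4L_{k+1}^2}.$$

Then

$$\sum_{j>k}4L_{j+1}^2\varepsilon_j\le2^{-k}\varepsilon_k,\qquad k\ge0.\tag{2.1}$$

The seminorms

$$\nu_{k,1}(x)=|f_k(x)|+\sigma^k(x),\qquad\nu_{k,2}(x)=\frac{|g_k(x)|}{\theta_k},\qquad\nu_{k,3}(x)=\frac{|h_k(x)|}{\theta_k}$$

are bounded by $2L_{k+1}q(x)$. Our norm is given by

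$$\|x\|^2=\Big(1-3\sum_{k\ge1}\varepsilon_k\Big)q(x)^2+\sum_{k\ge1}\varepsilon_k\sum_{i=1}^3\max\{q(x),\nu_{k,i}(x)\}^2.\tag{2.2}$$

We call the seminorms $q$ and $\max\{q,\nu_{k,i}\}$ its *components*. All their weights are positive, and (2.1) gives

$$q(x)\le\|x\|\le(1+3\varepsilon_0)^{1/2}q(x).\tag{2.3}$$

To estimate this norm, define for $x\in E^{**}$, $s\ge0$ and $\delta\in\{0,\frac12\}$

$$\Gamma_k(x,s)=\big(g_k(x)^2-s^2\big)^++\big(h_k(x)^2-s^2\big)^+,$$

$$\Phi_\delta(x,s)=\sum_{k\ge1}\varepsilon_k\Big[\big((|f_k(x)|+\delta s)^2-s^2\big)^++\Gamma_k(x/\theta_k,s)\Big].$$

By (2.1), the series converges uniformly on bounded sets. Hence $\Phi_\delta$ is jointly continuous on bounded sets when $x$ carries the weak* topology. Since $0\le\sigma^k\le q/2$,

$$q(x)^2+\Phi_0(x,q(x))\le\|x\|^2\le q(x)^2+\Phi_{1/2}(x,q(x)),\qquad x\in E.\tag{2.4}$$

The function $s\mapsto s^2+\Phi_0(x,s)$ is nondecreasing, because $3\sum_{k\ge1}\varepsilon_k<1$. Also $\Phi_{1/2}(0,s)=0$, while $\Phi_0(x,s)>0$ for $x\ne0$ by the density of $G$.

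**Lemma 2.6.** (i) *The norm (2.2) satisfies Opial's condition.*

(ii) *If $\{a_n\}$ and $\{b_n\}$ are bounded and $2\|a_n\|^2+2\|b_n\|^2-\|a_n+b_n\|^2\to0$, then $a_n-b_n\rightharpoonup0$.*

(iii) *Let $x,x'\in E^{**}$ satisfy $|x|\le s/(2L_k)$ and $\Phi_0(x',s)\le\Phi_{1/2}(x,s)$. Then*

$$\Gamma_k(x'/\theta_k,s)\le\Gamma_k(x/\theta_k,s)+2^{-k}s^2.$$

*Proof.* (i) Let $x_m\rightharpoonup0$, $v\ne0$ and $s=\limsup q(x_m)$. By (2.4), $\limsup\|x_m\|=s$. For every $j$,

$$q(x_m+v)\ge q(Q_j(x_m+v))\ge q(x_m)-q(P_jx_m)-q(Q_jv).$$

Letting $m\to\infty$ and then $j\to\infty$ gives $\limsup q(x_m+v)\ge s$. By (2.4), $\limsup\|x_m+v\|^2\ge s^2+\Phi_0(v,s)>s^2$.

(ii) Every component $\mu$ satisfies $2\mu(a)^2+2\mu(b)^2-\mu(a+b)^2\ge(\mu(a)-\mu(b))^2$. The hypothesis therefore implies that $\mu(a_n)-\mu(b_n)\to0$ and $\mu(a_n)-\frac12\mu(a_n+b_n)\to0$.

Suppose that along a subsequence $a_n\overset{*}{\rightharpoonup}a$, $b_n\overset{*}{\rightharpoonup}b\ne a$ and $q(a_n)\to s$. Choose $f\in G$ with $|f(a-b)|>2s$. The components $q$ and $\max\{q,|f(\cdot)|\}$ give

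$$\max\{s,|f(a)|\}=\max\{s,|f(b)|\}=\max\{s,\tfrac12|f(a+b)|\}.$$

This common value exceeds $s$. Hence $|f(a)|=|f(b)|=\frac12|f(a+b)|$, which forces $f(a)=f(b)$, a contradiction.

(iii) In $\Phi_{1/2}(x,s)$, the terms containing $f_j$ with $j\le k$ vanish, as do those containing $g_j$ or $h_j$ with $j<k$. Each of the three terms of index $j>k$ is at most $\varepsilon_jL_{j+1}^2s^2$. By (2.1),

$$\varepsilon_k\Gamma_k(x'/\theta_k,s)\le\Phi_0(x',s)\le\Phi_{1/2}(x,s)\le\varepsilon_k\Gamma_k(x/\theta_k,s)+2^{-k}\varepsilon_ks^2.\qquad∎$$

## 3. Weak convergence theorems

In Theorems 3.1 and 3.2, $E$ has a shrinking basis and carries the norm (2.2). Nonexpansiveness refers to this norm.

Let $C\subset E$ be bounded, closed and convex with $0\in C$, and let $T:C\to C$ be nonexpansive with $T0=0$. For $0<\lambda\le1$ and $x\in C$, let $R_\lambda x$ be the unique $u\in C$ with $u=\lambda x+(1-\lambda)Tu$. Then $R_\lambda$ is nonexpansive, $R_\lambda0=0$, and

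$$\|R_\lambda x-TR_\lambda x\|\le\lambda\operatorname{diam}C,\qquad\|R_\lambda x-x\|\le\lambda^{-1}\|x-Tx\|.\tag{3.1}$$

Let $\Omega\subset E^{**}$ be the set of weak* limits of a.f.p.s. of $T$.

We first describe $\Omega$. Part (ii) below adapts the midpoint argument of Bruck [3], and part (iii) adapts an argument of Odell and Schlumprecht [16].

**Theorem 3.1.** *With this notation, the following hold.*

(i) *$\Omega$ is weak\* compact and $\Omega\cap E=F(T)$.*

(ii) *If $a_n\overset{*}{\rightharpoonup}a$ and $b_n\overset{*}{\rightharpoonup}b$ are a.f.p.s., there is an a.f.p.s. $u_n\overset{*}{\rightharpoonup}\frac12(a+b)$ with $\|u_n\|\le\frac12\|a_n+b_n\|$. In particular, $\Omega$ is convex.*

(iii) *For each $\omega\in\Omega$ there is an a.f.p.s. $x_m\overset{*}{\rightharpoonup}\omega$ such that $\lim_m|z-x_m|=|z-\omega|$ for all $z\in E$.*

(iv) *Let $\omega\in\Omega$, and let $z_n\in C$ satisfy $z_n\overset{*}{\rightharpoonup}\zeta$ and*

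$$|\zeta-\omega|\le\rho(\omega),\qquad\inf_j\limsup_n|Q_j(z_n-\omega)|\le\rho(\omega).\tag{3.2}$$

*Then every weak\* cluster point $\zeta'$ of $\{R_{1/n}z_n\}$ belongs to $\Omega$ and satisfies*

$$\Phi_0(\zeta'-\omega,\rho(\omega))\le\Phi_{1/2}(\zeta-\omega,\rho(\omega)).$$

*Proof.* (i) By metrizability and a diagonal argument, the bounded set $\Omega$ is weak* closed. If an a.f.p.s. converges weakly to $x\in E$, then $x\in C$ and $\limsup\|x_n-Tx\|\le\limsup\|x_n-x\|$. Opial's condition gives $Tx=x$. The inclusion $F(T)\subset\Omega$ is clear.

(ii) Choose $\lambda_n\to0$ so slowly that $\lambda_n^{-1}(\|a_n-Ta_n\|+\|b_n-Tb_n\|)\to0$. Put $u_n=R_{\lambda_n}\big(\frac12(a_n+b_n)\big)$. Then $\|u_n\|\le\frac12\|a_n+b_n\|$, and $\{u_n\}$ is an a.f.p.s. by (3.1).

Again by (3.1), both $\|u_n-a_n\|$ and $\|b_n-u_n\|$ are at most $\frac12\|b_n-a_n\|+o(1)$. Lemma 2.6(ii), applied to $u_n-a_n$ and $b_n-u_n$, yields $2u_n-a_n-b_n\rightharpoonup0$. Thus $\Omega$ is closed under midpoints, and it is convex by (i).

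(iii) If $\omega=0$, take $x_m=0$. Let $\omega\ne0$, and let $d$ be the infimum of $\liminf\|x_m\|$ over all a.f.p.s. with weak* limit $\omega$. A diagonal argument gives such a sequence with $\|x_m\|\to d$. Passing to a subsequence, we may assume that $\bar\mu=\lim\mu(x_m)$ exists for every component $\mu$, and that

$$\tau(z)=\lim_m|z-x_m|$$

exists for every $z\in E$. Put $s=\lim q(x_m)$, which is positive.

We claim that for any indices $m(n)\ge n$,

$$\lim_n|z-\lambda x_n-(1-\lambda)x_{m(n)}|=\tau(z),\qquad z\in E,\ 0\le\lambda\le1.\tag{3.3}$$

Let $y_n=\frac12(x_n+x_{m(n)})$. By (ii) and the definition of $d$, we have $\liminf\|y_n\|\ge d$. By convexity, $\limsup\mu(y_n)\le\bar\mu$ for every component $\mu$. It follows from (2.2) that $\mu(y_n)\to\bar\mu$ for every $\mu$. In particular $q(y_n)\to s$.

Take $c\in H$, and choose $f\in G$ with $|f(\omega)|>s$. The component $\max\{q,|f(\cdot)|+\sigma_c\}$ equals $|f(\cdot)|+\sigma_c$ at $x_n$ and at $y_n$ for large $n$. Hence $\sigma_c(y_n)-\sigma_c(x_n)\to0$, that is,

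$$|sc-y_n|+|sc+y_n|\to\tau(sc)+\tau(-sc).$$

By convexity, the upper limit of each term on the left is at most the corresponding term on the right. So $|sc-y_n|\to\tau(sc)$. Since $sH$ is dense, (3.3) holds for $\lambda=\frac12$. It also holds for $\lambda=0$ and $\lambda=1$, and convexity in $\lambda$ proves the claim.

Now fix $z\in E$ and $\kappa>0$, and let $\lambda=\kappa/(1+\kappa)$. For fixed $n$,

$$\lim_m|z-\lambda x_n-(1-\lambda)x_m|=(1+\kappa)^{-1}\,\tau\big(z+\kappa(z-x_n)\big).$$

Choosing $m(n)$ large enough in (3.3), we obtain

$$\lim_n\tau\big(z+\kappa(z-x_n)\big)=(1+\kappa)\tau(z).\tag{3.4}$$

The function $\tau$ is convex and $1$-Lipschitz for $|\cdot|$. Suppose it has a Fréchet derivative $\phi$ at $z$, so that $|\phi|\le1$. As $\kappa\to0$,

$$\tau\big(z+\kappa(z-x_n)\big)=\tau(z)+\kappa\phi(z-x_n)+o(\kappa)$$

uniformly in $n$. Comparing with (3.4) gives $\tau(z)=\phi(z-\omega)\le|z-\omega|$. By Lemma 2.2(ii) and continuity, $\tau(z)\le|z-\omega|$ for all $z$. The reverse inequality is the weak* lower semicontinuity of the norm.

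(iv) By (3.1), $u_n=R_{1/n}z_n$ is an a.f.p.s., so $\zeta'\in\Omega$. Let $\{x_m\}$ be as in (iii). Applying (iii) at the point $Q_jz+P_j\omega$ shows that $|Q_j(z-x_m)|\to|Q_j(z-\omega)|$ for every $z\in E$. Lemma 2.5(ii) and (iii) now give, for all $z\in E$ and all $j$,

$$\rho(\omega)\le\liminf_mq(z-x_m)\le\limsup_mq(z-x_m)\le\max\{|P_j(z-\omega)|,|Q_j(z-\omega)|\}.$$

Together with (3.2), this implies $\limsup_mq(z_n-x_m)\to\rho(\omega)$ as $n\to\infty$. For each fixed $n$, (3.1) gives $\|R_{1/n}x_m-x_m\|\to0$. We can therefore choose $b_n=x_{m(n)}$, with $m(n)\ge n$, so that

$$q(z_n-b_n)\to\rho(\omega),\qquad\liminf q(u_n-b_n)\ge\rho(\omega),\qquad\|R_{1/n}b_n-b_n\|\to0.$$

The last relation yields $\|u_n-b_n\|\le\|z_n-b_n\|+o(1)$. Pass to a subsequence along which $u_n\overset{*}{\rightharpoonup}\zeta'$. By (2.4),

$$\rho(\omega)^2+\Phi_0(\zeta'-\omega,\rho(\omega))\le\liminf\|u_n-b_n\|^2\le\limsup\|z_n-b_n\|^2\le\rho(\omega)^2+\Phi_{1/2}(\zeta-\omega,\rho(\omega)).\qquad∎$$

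The next theorem takes the place of reflexivity.

**Theorem 3.2.** *Let $E$ have a shrinking basis and carry the norm (2.2). Let $K\subset E$ be closed and convex, and let $T:K\to K$ be nonexpansive with $F(T)\neq\emptyset$.*

(i) *If $T$ is not the identity of $K$, every bounded a.f.p.s. has a subsequence converging weakly to a fixed point.*

(ii) *If $\{x_n\}$ is an a.f.p.s. and $\|x_n-p\|$ is nonincreasing for each $p\in F(T)$, then $\{x_n\}$ converges weakly to a fixed point.*

*Proof.* (i) After a translation, $T0=0$. Choose $y\in K$ with $Ty\ne y$. Let $C$ be the intersection of $K$ with a closed ball about $0$ that contains $y$ and the given sequence. Then $T(C)\subset C$. By Theorem 3.1(i), $y\notin\Omega$, and it suffices to prove $\Omega\subset E$. Suppose that $\Omega\not\subset E$.

*Step 1. There are $w\in\Omega\setminus E$ and $f\in E^*$ with $f(w)=\max_\Omega f<f(y)$.*

Join a point of $\Omega\setminus E$ to $y$, and let $w_1$ be the last point of this segment that lies in $\Omega$. Then $w_1\neq y$, so $w_1\notin E$. Put $\varphi(f)=\max_\Omega f$ for $f\in E^*$.

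For $0<s<1$, the point $w_1+s(y-w_1)$ is outside the weak* compact convex set $\Omega$. Hence some $f_0\in E^*$ satisfies

$$f_0(w_1)\le\varphi(f_0)<f_0(w_1)+sf_0(y-w_1).$$

We normalize $f_0$ so that $f_0(y-w_1)=1$. Lemma 2.3 applies to $\varphi$, $f_0$ and $w_1$. It gives $f\in E^*$ and $w\in\partial\varphi(f)$ with $|f-f_0|\le\sqrt s$ and $|w-w_1|\le\sqrt s$. Here $w\in\partial\varphi(f)$ means that $w\in\Omega$ and $f(w)=\varphi(f)$. If $M$ bounds $|\cdot|$ on $\Omega\cup\{y\}$, then

$$f(y)-\varphi(f)\ge f_0(y)-\varphi(f_0)-2M\sqrt s\ge1-s-2M\sqrt s.$$

For small $s$, the right side is positive and $w\notin E$.

From now on write $\rho=\rho(w)>0$ and $v=y-w$. Note that $f(v)>0$ and $\rho(v)=\rho$.

*Step 2. There are $\bar x_n\in C$ with $\bar x_n\overset{*}{\rightharpoonup}w$, $\limsup|\bar x_n-w|\le\rho$ and $R_{1/n}\bar x_n\overset{*}{\rightharpoonup}w$.*

Take $x_m\in C$ with $x_m\overset{*}{\rightharpoonup}w$. Then $x_m-P_mw\rightharpoonup0$. By Mazur's theorem, some convex combination of the vectors $x_m-P_mw$, $m\ge n$, has $|\cdot|$-norm at most $1/n$. Let $\bar x_n$ be the same combination of the $x_m$. Then $\bar x_n\overset{*}{\rightharpoonup}w$ and $|\bar x_n-w|\le|Q_nw|+1/n$.

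Apply Theorem 3.1(iv) with $z_n=\bar x_n$ and $\zeta=\omega=w$. Every weak* cluster point $\zeta'$ of $\{R_{1/n}\bar x_n\}$ satisfies $\Phi_0(\zeta'-w,\rho)=0$, so $\zeta'=w$.

*Step 3. Comparison with two points of $\Omega$.*

For large $k$, put $t=t_k=\rho\theta_k$ and

$$z_n=(1-t)\bar x_n+ty\ \overset{*}{\rightharpoonup}\ w+tv.$$

Choose a weak* cluster point of $\{R_{1/n}z_n\}_n$ and write it as $w+tu_k$. It lies in $\Omega$, so $f(u_k)\le0$. Since $\|R_{1/n}z_n-R_{1/n}\bar x_n\|\le t\operatorname{diam}C$, Step 2 shows that $\{u_k\}$ is bounded.

Both $w$ and $(1-t)w$ belong to $\Omega$, because $\Omega$ is convex and contains $0$. Moreover,

$$z_n-w=(1-t)(\bar x_n-w)+tv,\qquad z_n-(1-t)w=(1-t)(\bar x_n-w)+ty.$$

As $j\to\infty$, we have $|Q_jv|\to\rho$ and $|Q_jy|\to0$. Hence the second condition in (3.2) holds both for $\omega=w$ and for $\omega=(1-t)w$. Since $t=\rho/(kL_k)$, for large $k$ we also have

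$$t\max\{|v|,|y|\}\le\frac{(1-t)\rho}{2L_k}.$$

This gives the first condition in (3.2) and the size condition of Lemma 2.6(iii), in both cases. Theorem 3.1(iv) yields

$$\Phi_0(tu_k,\rho)\le\Phi_{1/2}(tv,\rho),\qquad\Phi_0\big(t(u_k+w),(1-t)\rho\big)\le\Phi_{1/2}\big(ty,(1-t)\rho\big).$$

Apply Lemma 2.6(iii) and divide by $\rho^2$ to get

$$\Gamma_k(u_k,1)\le\Gamma_k(v,1)+2^{-k},\qquad\Gamma_k(u_k+w,1-t_k)\le\Gamma_k(y,1-t_k)+2^{-k}.\tag{3.5}$$

*Step 4. The contradiction.*

The vectors $y\in E\setminus\{0\}$ and $w\notin E$ are linearly independent. Choose $g\in E^*$ with $g(y)=-3$ and $g(w)=-4$, so that $g(v)=1$. Let $h=\frac12g+\eta f$, where $\eta>0$ is so small that $|h(v)|<1$ and $h(y)<-1$. Put

$$\Gamma(x)=(g(x)^2-1)^++(h(x)^2-1)^+.$$

Let $k\to\infty$ along a subsequence for which $(g_k,h_k)\to(g,h)$ in norm and $u_k\overset{*}{\rightharpoonup}u$. From (3.5),

$$\Gamma(u)\le\Gamma(v)=0,\qquad\Gamma(u+w)\le\Gamma(y).$$

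The first inequality gives $g(u)\le1=g(v)$. Since also $f(u)\le0<f(v)$, we get $h(u)<h(v)$. As $v+w=y$, it follows that

$$g(u+w)\le g(y)=-3,\qquad h(u+w)<h(y)<-1.$$

Therefore $\Gamma(u+w)>\Gamma(y)$, a contradiction. This proves (i).

(ii) If $T$ is the identity, taking $p=x_n$ shows that $x_{n+1}=x_n$. Otherwise, by (i), every subsequence has a further subsequence converging weakly to a fixed point. Suppose that $p\ne p'$ are two such limits. Opial's condition along the two subsequences gives both $\lim\|x_n-p\|<\lim\|x_n-p'\|$ and the opposite strict inequality, which is impossible. ∎

**Theorem 3.3.** *Every Banach space $E$ with separable dual has an equivalent norm that satisfies Opial's condition and has the following property. Let $A$ be accretive for this norm, let $K$ be closed and convex, and assume (1.2). If the parameters satisfy (a) or (b), then for each $x_0\in K$ the sequence (1.3) converges weakly to a zero of $A$.*

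*Proof.* By Lemma 2.2(i), we may regard $E$ as a closed subspace of a space $Z$ with a shrinking basis. Give $Z$ the norm (2.2) and restrict it to $E$. Opial's condition passes to $E$.

The mapping $T=J_1:K\to K$ is nonexpansive, and $F(T)=A^{-1}0$. By Lemma 2.1, $\{x_n\}$ satisfies the hypotheses of Theorem 3.2(ii) in $Z$. Hence it converges weakly in $Z$, and so in $E$, to a point of $A^{-1}0$. ∎

Taking $K=E$ covers all $m$-accretive operators with a zero. The same norm also works for (1.1), under the parameter condition of Reich [18].

**Corollary 3.4.** *Let $E$ have separable dual and carry the norm of Theorem 3.3. Let $K\subset E$ be closed and convex, and let $T:K\to K$ be nonexpansive with a fixed point. If $\alpha_n\in[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$, then (1.1) converges weakly to a fixed point for each $x_0\in K$.*

*Proof.* The distance from $x_n$ to each fixed point is nonincreasing, so we may restrict $T$ to a bounded invariant convex set. For such sets, $\sum\alpha_n(1-\alpha_n)=\infty$ implies $\|x_n-Tx_n\|\to0$ in any normed space, by Cominetti, Soto and Vaisman [4]. Apply Theorem 3.2(ii). ∎

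**Corollary 3.5.** *For every $\varepsilon>0$, the space $c_0$ has an Opial norm with the weak convergence property such that $\|x\|_\infty\le\|x\|\le(1+\varepsilon)\|x\|_\infty$.*

*Proof.* The only properties of $q$ used above are those in Lemma 2.5. On $c_0$ they hold with $q=|\cdot|=\|\cdot\|_\infty$. Make this choice and take $\varepsilon_0$ small in (2.3). ∎

## 4. Nonconvergence theorems

We now show that Theorem 3.3 does not extend to all separable spaces.

**Theorem 4.1.** *Let $E$ be any Banach space containing an isomorphic copy of $\ell_1$. Let $\alpha_n\in[0,1)$ and $r_n>0$ satisfy*

$$\limsup_{n\to\infty}\alpha_n<1,\qquad\sum_n\frac{r_n}{r_{n+1}}<\infty.$$

*Then there are a Lipschitz $m$-accretive operator $A:E\to E$ with $A0=0$ and a point $x_0\in E$ such that (1.3) has no weakly convergent subsequence.*

*Proof.* We shall take $A=I-T$, where $T:E\to E$ is nonexpansive and $T0=0$. For such an operator, $I+rA$ is a bijection of $E$ for all $r\ge0$. So is $\alpha I+(1-\alpha)J_r=(I+\alpha rA)J_r$. We may therefore discard finitely many initial parameters and recover the starting point afterwards.

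The hypothesis implies $r_n\to\infty$. Writing $s_n=1/(1+r_n)$, we may thus assume that

$$1\le r_0\le r_1\le\cdots,\qquad\sum_n\frac{r_n}{r_{n+1}}\le\frac1{16},\qquad\alpha_n+s_n\le a<1.$$

Choose $N\ge2$ with $\sum_{n\ge N}a^{n/2}\le\frac1{16}$. Put $k(n)=\lfloor n/N\rfloor$, and let $a_n=0$ for $n<N$ and $a_n=a^{n/2}$ for $n\ge N$. Each value of $k(n)$ occurs only finitely often. So we can choose $\eta_k\in(0,1)$ with $\sum_n\eta_{k(n)}/s_n\le\frac1{16}$. Let $\{e_i\}$ be given by Lemma 2.4, and set

$$\delta_n=\frac{4r_n}{r_{n+1}}+\frac{2\eta_{k(n)}}{s_n}+2a_n,\qquad\lambda_0=1,\qquad\lambda_{n+1}=\lambda_n-\delta_n.$$

Then $\frac12\le\lambda_n\le1$. Starting from $x_0=e_0$, define

$$z_n=\lambda_{n+1}e_{n+1},\qquad y_n=s_nx_n+(1-s_n)z_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n.$$

Each $x_n$ is a convex combination of $\lambda_0e_0,\dots,\lambda_ne_n$, and each step multiplies the old weights by at most $a$. Hence the indices $i<k(n)$ have total weight at most $a_n$ in $x_n$. It follows that the coefficients of $y_n$ are nonnegative, that their sum lies between $\lambda_{n+1}+s_n\delta_n$ and $1$, and that those of index below $k(n)$ have sum at most $s_na_n$.

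For $m>n$, the vectors $y_n$ and $z_m$ have disjoint supports. Apply Lemma 2.4 to the coordinates of index at least $k(n)$ and the triangle inequality to the others. This gives

$$\begin{aligned}\|y_n-z_m\|&\ge\lambda_{n+1}+\lambda_{m+1}+s_n\delta_n-2\eta_{k(n)}-2s_na_n\\&=\lambda_{n+1}+\lambda_{m+1}+\frac{4s_nr_n}{r_{n+1}}\ \ge\ \lambda_{n+1}+\lambda_{m+1}+2s_m.\end{aligned}$$

The same estimate without $z_m$ gives $\|y_n\|\ge\lambda_{n+1}$. Since $\|y_m-z_m\|\le2s_m$, we conclude that

$$\|y_n-y_m\|\ge\lambda_{n+1}+\lambda_{m+1},\qquad m>n.\tag{4.1}$$

Thus the open balls $B_n$ with centre $y_n$ and radius $\lambda_{n+1}$ are pairwise disjoint and do not contain $0$. Define

$$Tx=\sum_n\big(\lambda_{n+1}-\|x-y_n\|\big)^+e_{n+1}.$$

At most one term is nonzero, and $T0=0$. If $x\in B_n$ and $x'\in B_m$ with $n\ne m$, then (4.1) gives

$$\|Tx-Tx'\|\le\lambda_{n+1}+\lambda_{m+1}-\|x-y_n\|-\|x'-y_m\|\le\|x-x'\|.$$

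In all other cases only one term of the sum is involved, and that term is $1$-Lipschitz. So $T$ is nonexpansive.

Since $Ty_n=z_n$, we have $y_n+r_nAy_n=x_n$, that is, $y_n=J_{r_n}x_n$. Hence $\{x_n\}$ is the sequence (1.3). Finally, $\{e_i\}$ is equivalent to the unit vector basis of $\ell_1$. Each coefficient of $x_n$ tends to $0$, while the sum of the coefficients stays at least $\frac12$. No subsequence can converge weakly. ∎

The parameters $\alpha_n=1/(n+2)$ and $r_n=(n!)^2$ satisfy both (a) and the hypotheses of Theorem 4.1. Hence no space containing $\ell_1$ has the weak convergence property.

**Corollary 4.2.** *Let $E$ be a separable Banach space isomorphic to a Banach lattice, for instance a space with an unconditional basis. The following are equivalent.*

(1) *$E$ has an equivalent norm with the weak convergence property.*

(2) *$E$ has an equivalent Opial norm with the weak convergence property.*

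(3) *$E$ contains no isomorphic copy of $\ell_1$.*

*Proof.* Clearly (2) implies (1), and (1) implies (3) by Theorem 4.1. Assume (3). The dual of a Banach lattice not containing $\ell_1$ has the Radon–Nikodým property, by Lotz's theorem (see [15, Section 5.4]). Since $E$ is separable, $E^*$ is then separable, by Stegall [20]. Theorem 3.3 gives (2). ∎

**Remark 4.3.** We do not know whether Corollary 4.2 holds for all separable Banach spaces. The James tree space is a test case. It would need a different kind of norm, because a separable space with a norm satisfying Lemma 2.6(ii) has separable dual, by Hájek [10].
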